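# The size of formulations for m rows of a simplex tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux, Weismantel and Wolsey showed that one linear program of polynomial size captures all cutting planes of the continuous two-row relaxation of a simplex tableau. For $m$ rows and $n$ nonbasic variables, the same construction has size about $n^m$. In contrast, Lenstra's algorithm optimizes over the relaxation in polynomial time with an exponent independent of $m$. We prove that no formulation can match this. There are constants $c,C>0$ such that, for all $m\ge C$ and $n\ge C^m$, an explicit $m$-row relaxation with $O(\log n)$-bit entries has no extended formulation with at most $n^{cm}$ inequalities. This holds even if the formulation may use $cm$ integer variables and only has to enforce the split cuts within a factor $n^c$. In the same range, we prove the same size bound for the integer hull and the split closure of a polytope given by $n$ inequalities in dimension $m$. Hence integer programming, parameterized by the dimension, has no linear formulations of fixed-parameter size.

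## 1 Introduction

This paper asks how many linear inequalities it takes to impose, all at once, the cutting planes from $m$ rows of a simplex tableau. Consider a mixed integer linear program with rational data and constraints

$$\text{(MIP)}\qquad Ax=b,\quad x\ge 0,\quad x_i\in\mathbb Z\ \text{ for } i\in I.$$

In a tableau of its linear relaxation, select $m$ rows whose basic variables must be integer. Forgetting the signs of these basic variables and the integrality of the nonbasic ones leaves the set

$$P_I:=\Big\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+ : x=f+\sum_{j\in N}s_jr^j\Big\},\tag{1}$$

where $N=\{1,\dots,n\}$, $f\in\mathbb Q^m\setminus\mathbb Z^m$, and the *rays* $r^j$ belong to $\mathbb Q^m$. We write $P_{LP}$ for the linear relaxation of $P_I$.

The simplest cuts for $P_I$ come from one integer combination of the rows. If $\lambda\in\mathbb Z^m$ and $\lambda\cdot f\in\frac12+\mathbb Z$, then $\sum_j(\lambda\cdot r^j)s_j\in\frac12+\mathbb Z$ on $P_I$, and therefore

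$$\sum_{j\in N}2\,|\lambda\cdot r^j|\,s_j\ge 1.\tag{2}$$

This is Gomory's mixed integer cut [9] for the combined row. It is a split cut in the sense of [6].

For $m=2$, Andersen, Louveaux, Weismantel and Wolsey [1] described the facets of $\mathrm{conv}(P_I)$. They also listed its vertices in polynomial time, one pair of rays at a time. This gives a linear program of polynomial size for separation and, dually, an extended formulation of $\mathrm{conv}(P_I)$. Basu, Hildebrand and Köppe [2] extended the construction to every fixed $m$ (see also [13]). It then runs through $\binom nm$ cones.

There are two reasons to hope that the exponent $m$ can be avoided. For two rows, Louveaux and Poirrier [17] reduced the number of cones from quadratic to linear in $n$. For any $m$, Lenstra's algorithm [16] optimizes over $P_I$ in time $g(m)L^{O(1)}$, where $L$ is the encoding length. It is thus natural to ask for a formulation of size $g(m)L^{O(1)}$. The same question arises for the integer hull of a polytope with $n$ inequalities in $\mathbb R^m$, where the vertex bound of [5] again has an exponent that grows with $m$.

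We answer both questions in the negative. There are absolute constants $c,C>0$ such that the following holds for all $m\ge C$ and $n\ge C^m$.

- There is a set $P_I$ with $O(\log n)$-bit entries such that every extended formulation of $\mathrm{conv}(P_I)$ has more than $n^{cm}$ inequalities.
- Smaller formulations do not even approximate it. Any relaxation between $\mathrm{conv}(P_I)$ and $P_{LP}$ that has a formulation of size at most $n^{cm}$ contains a point at which the left hand side of some cut (2) is below $n^{-c}$.
- There is a polytope in $\mathbb R^m$, given by at most $n$ inequalities with $O(\log n)$-bit coefficients, such that every set between its integer hull and its split closure needs more than $n^{cm}$ inequalities.
- All three statements remain true if the formulation may contain $cm$ integer variables.

In this range, and for data of this size, the worst-case size of a formulation of either hull is therefore $n^{\Theta(m)}$. Listing the vertices, as in [1], is optimal up to a constant factor in the exponent. Our constants are poor, so we obtain nothing for small $m$. We also make no claim about semidefinite formulations.

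The earlier lower bounds that we know do not exclude a size $g(m)L^{O(1)}$. Exponential bounds such as Rothvoß's for matchings [19] depend on the dimension alone and are absorbed by $g(m)$. The bound of Fiorini, Rothvoß and Tiwary [7] for integer polygons holds in fixed dimension, but is smaller than the number of edges. Gajarský, Hliněný and Tiwary [8] rule out formulations of fixed-parameter size for independent sets of given cardinality, a problem that is not believed to have a fixed-parameter algorithm.

The following example shows how our instances work.

**Example 1:** Let $f=(\frac12,0,0,0)$ and fix a large integer $q$. Take two families of rays,

$$\Big(\tfrac12,\ \xi_1,\ 0,\ \tfrac{\xi_3}{2q}\Big)\qquad\text{and}\qquad\Big(0,\ 0,\ \xi_2,\ -\tfrac{\xi_3}{2q}\Big),$$

where the $\xi_i$ range over a set of integers. Adding to $f$ one ray of each family, with the same $\xi_3$, gives an integer point. For $\lambda=(1,\lambda_1,\lambda_2,\lambda_3)$, the coefficients of these two rays in (2) are the absolute values of

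$$1+2\lambda_1\xi_1+\lambda_3\xi_3/q\qquad\text{and}\qquad 2\lambda_2\xi_2-\lambda_3\xi_3/q.$$

Either number can be close to zero. They cannot both be, because their sum is an odd integer. ■

Our instances have one family of rays for each vertex of an expander graph, and the fractional parts cancel along the edges. Such parity conditions are known as Tseitin contradictions, and Göös, Jain and Watson [10] used them to bound the size of formulations.

A standard route from a contradiction to a lower bound replaces each variable by a matrix, called a gadget, and applies a decomposition theorem such as those of [11, 15]. The gadgets in these theorems have growing real rank. In our construction a gadget costs as many rows as its rank, so we can only afford constant rank. We use the integer inner product in constant dimension, following Hatami, Hosseini and Lovett [12], who showed that its sign has small discrepancy. This gadget hides its value only in part, since the leading digits and the residues modulo small numbers stay visible. The main work is to arrange a parity argument that relies on the hidden part alone.

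Section 2 collects basic facts about formulations. Section 3 studies the integer inner product and derives a decomposition of nonnegative matrices from it. Section 4 proves that a matrix built on an expander has large nonnegative rank. Section 5 finds this matrix in (1) and in an integer hull, which proves the main theorems.

## 2 Basic structure of formulations

**Definition 1** *A* formulation *of size $\ell$ with $h$ integer variables consists of an affine map $\varphi$ and a polyhedron $Q\subseteq\mathbb R^{e}\times\mathbb R^h$, given by $\ell$ inequalities and any number of equations. The points of $Q\cap(\mathbb R^e\times\mathbb Z^h)$ are its* mixed integer points*. It* describes *the convex hull of their images under $\varphi$. It is* linear *if $h=0$.*

We first record the known upper bound.

**Lemma 1** *Let $m\ge2$ and $n\ge 2^m$. Suppose that $P_I\neq\emptyset$ and that all numerators and denominators in (1) are at most $n$ in absolute value. Then $\mathrm{conv}(P_I)$ has a linear formulation of size $n^m(\log n)^{O(m)}$. So does the integer hull of any polytope in $\mathbb R^m$ given by at most $n$ inequalities with integer coefficients of absolute value at most $n$.*

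**Proof:** By [5], a polyhedron in $\mathbb R^m$ given by $t$ inequalities, each of encoding length at most $\phi$, has an integer hull with at most $2t^m(6m^2\phi)^{m-1}$ vertices. Using one multiplier for each vertex proves the second claim.

For the first claim we argue as in [1, 2]. At a vertex $(x,s)$ of $\mathrm{conv}(P_I)$, the rays with $s_j>0$ are linearly independent, and $x$ is a vertex of the integer hull of $f+\mathrm{cone}\{r^j:s_j>0\}$. There are at most $(n+1)^m$ such cones, each with $t\le 2m$ and $\phi\le m^{O(1)}\log n$. Finally, $\mathrm{conv}(P_I)$ has $n$ extreme rays. ■

The *nonnegative rank* $\mathrm{rk}_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$. The next lemma relates it to formulations. For $h=0$ the argument is that of Yannakakis [20]. The removal of integer variables is due to Cevallos, Weltge and Zenklusen [4].

We use the flatness theorem [14]: there is a nondecreasing function $\mathrm{Flt}(h)=O(h^2)$ such that every polytope in $\mathbb R^h$ without integer points has width at most $\mathrm{Flt}(h)$ along some primitive integer vector.

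**Lemma 2** *Consider a formulation of size $\ell$ with $h$ integer variables, a finite set $\Xi$ of its mixed integer points, and numbers $\Delta,\varepsilon>0$. Let $\mathcal G$ be a finite set of affine functions that are nonnegative at all mixed integer points and at most $\Delta$ on $\Xi$. Then the matrix $(g(\zeta)+\varepsilon)_{\zeta\in\Xi,\,g\in\mathcal G}$ has nonnegative rank at most*

$$(\ell+1)\big(1+\mathrm{Flt}(h)(1+\Delta/\varepsilon)\big)^h.$$

**Proof:** We use induction on $h$. Suppose first that $g+\varepsilon\ge0$ on $Q$ for all $g\in\mathcal G$, as is the case when $h=0$. By Farkas' lemma, each $g+\varepsilon$ agrees on $Q$ with a nonnegative combination of the $\ell$ slacks and the constant $1$. The nonnegative rank is then at most $\ell+1$.

Otherwise $g(\zeta_0)<-\varepsilon$ for some $g\in\mathcal G$ and $\zeta_0\in Q$. Put $\gamma=\varepsilon/(\Delta+\varepsilon)$. The polytope $(1-\gamma)\zeta_0+\gamma\,\mathrm{conv}(\Xi)$ lies in $Q$, and $g$ is negative on it. Hence its projection to $\mathbb R^h$ has no integer point. After a unimodular change of the integer variables, one of them therefore takes at most $1+\mathrm{Flt}(h)/\gamma$ values on $\Xi$. Group the rows of the matrix by this value. Fixing the variable leaves a formulation of size $\ell$ with $h-1$ integer variables, so the induction hypothesis applies to each group. ■

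## 3 A decomposition of nonnegative matrices

From now on $k$ is a sufficiently large even integer, $q\ge 2^{100k}$ is an integer, and $p:=600$. We make no attempt to optimize exponents.

**Notation 1**

(i) $U:=\{1,\dots,q^{18}\}^p$, $\ X:=U\times\{-q^{37},\dots,q^{37}\}$ and $Y:=(-U)\times\{1\}$. Thus $\lambda\cdot\xi=z-u\cdot u'$ for $\xi=(u,z)\in X$ and $\lambda=(-u',1)\in Y$.

(ii) For an integer $w$ with $|w|\le2q^{15}$, the distribution $\mu_w$ on $X\times Y$ draws $u,u'\in U$ independently and uniformly, and sets $z=u\cdot u'+w$. Under $\mu_w$ we have $\lambda\cdot\xi=w$.

(iii) $\tau$ is the sum of $p$ independent uniform elements of $\{0,\dots,q-1\}$.

(iv) $W:=\{-q^{15},\dots,q^{15}\}$. For $w\in W$, the distribution $\tilde\mu_w$ is the average of $\mu_{w+\tau}$ over $\tau$.

Under $\tilde\mu_w$ the vector $\lambda$ is uniform on $Y$, and

$$\tilde\mu_w(\xi,\lambda)\le|U|^{-2}\le \frac{q^{38}}{|X|\,|Y|}.\tag{3}$$

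For a function $g$ on $U\times\mathbb Z$ and $\lambda=(-u',1)$, let

$$\bar g(\lambda,w):=\mathbb E_{u,\tau}\ g(u,\ u\cdot u'+w+\tau).$$

This is the conditional expectation of $g$ under $\tilde\mu_w$, given $\lambda$. We first show that, for almost every $\lambda$, it barely depends on $w$.

**Lemma 3** *Let $g:X\to[0,1]$. For all but a fraction $q^{-180}$ of the vectors $\lambda\in Y$,*

$$\max_{w\in W}\bar g(\lambda,w)-\min_{w\in W}\bar g(\lambda,w)\le 1/q.$$

**Proof:** Extend $g$ by zero to $U\times\mathbb Z$. Define the averaging operator $(Tg)(u,z):=q^{-17}\sum_{0\le i<q^{17}}g(u,z+i)$, and write $g=g_0+g_1$ with

$$g_0:=T\sum_{0\le i<p}(1-T)^ig,\qquad g_1:=(1-T)^pg.$$

The function to which $T$ is applied in $g_0$ is at most $2^p$ in absolute value. Hence $|g_0(u,z+1)-g_0(u,z)|\le2^{p+1}q^{-17}$. For every $\lambda$, the function $\bar g_0(\lambda,\cdot)$ therefore varies on $W$ by at most $2^{p+2}q^{-2}\le 1/(2q)$.

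To treat $g_1$, let $e(\theta):=\exp(2\pi\sqrt{-1}\,\theta)$, $\ \kappa_L(\theta):=L^{-1}\sum_{0\le i<L}e(i\theta)$ and $\hat g(u,\theta):=\sum_zg(u,z)e(-\theta z)$. Fourier inversion gives

$$\bar g_1(\lambda,w)=\int_{-1/2}^{1/2}e(\theta w)\,\kappa_q(\theta)^p\big(1-\kappa_{q^{17}}(\theta)\big)^p\ \mathbb E_u\big[\hat g(u,\theta)\,e(\theta\,u\cdot u')\big]\,d\theta.\tag{4}$$

Put $L=q^{18}$. Let $\sigma(\theta)\le1$ be the spectral norm of the matrix $\big(L^{-1}e(\theta ij)\big)_{1\le i,j\le L}$. The expectation in (4) applies the $p$-th tensor power of this matrix to $\hat g(\cdot,\theta)$. We claim that

$$\sigma(\theta)^2\le6|\theta|\qquad\text{for } 1/L\le|\theta|\le 1/2.$$

The large sieve inequality [18] states that $\sum_j|\sum_{i=1}^Lc_ie(i\theta_j)|^2\le(L+\delta^{-1})\sum_i|c_i|^2$ whenever the $\theta_j$ are at mutual distance at least $\delta$ modulo 1. Split $\{1,\dots,L\}$ into at most $3|\theta|L$ intervals of at most $\lfloor1/|\theta|\rfloor$ integers each. On each interval, apply the inequality with $\theta_j=j\theta$ and $\delta=|\theta|$. Since $L+\delta^{-1}\le2L$, the claim follows by summing.

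We also have $|\kappa_q(\theta)|\le\min\{1,\,1/(2q|\theta|)\}$ and $|1-\kappa_{q^{17}}(\theta)|\le\min\{2,\,4q^{17}|\theta|\}$. Hence

$$|\kappa_q(\theta)|\cdot|1-\kappa_{q^{17}}(\theta)|\cdot\sigma(\theta)\ \le\ \begin{cases}4/q&\text{if }|\theta|\le q^{-18},\\ 5q^{-1/4}&\text{if }q^{-18}\le|\theta|\le q^{-1/2},\\ q^{-1/2}&\text{if }|\theta|\ge q^{-1/2}.\end{cases}$$

All three bounds are at most $q^{-1/5}$. By Parseval's identity, $\int|\hat g(u,\theta)|^2d\theta\le q^{38}$ for every $u$. The Cauchy–Schwarz inequality in (4) now gives

$$\mathbb E_\lambda\,|\bar g_1(\lambda,w)|^2\le q^{-2p/5}q^{38}=q^{-202}.$$

So the fraction of $\lambda$ with $|\bar g_1(\lambda,w)|>1/(4q)$ for some $w\in W$ is at most $16q^{-200}|W|\le q^{-180}$. Every other $\lambda$ has the required property. ■

We measure nonnegative matrices by a weighted form of the nonnegative rank.

**Definition 2** *The* weight *$\mathrm{wt}(M)$ of a nonnegative matrix is the minimum of $\sum_i\beta_i$ over all representations $M(a,b)=\sum_i\beta_ig_i(a)h_i(b)$ in which $\beta_i\ge0$ and the functions $g_i,h_i$ take values in $[0,1]$.*

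The weight is subadditive and positively homogeneous. Each term of a nonnegative rank-one decomposition is entrywise at most $M$. Writing $\max M$ for the largest entry, we thus have

$$\max M\le\mathrm{wt}(M)\le\mathrm{rk}_+(M)\cdot\max M.\tag{5}$$

The next lemma says that the dependence on $w$ of an average under $\tilde\mu_w$ is carried, up to a small error, by a matrix of small weight.

**Lemma 4** *Let $M$ be a nonnegative matrix with rows $\mathcal A\times X$ and columns $\mathcal B\times Y$. Let $M_w$ be the $\mathcal A\times\mathcal B$ matrix obtained by averaging $M$ over $(\xi,\lambda)\sim\tilde\mu_w$. Let $M_*$ be its average under the uniform distribution on $X\times Y$. Then there are nonnegative matrices $S$ and $S_w$, $w\in W$, such that*

*(i) $\mathrm{wt}(S)\le\mathrm{wt}(M)$ and $\mathrm{wt}(S_w)\le(2/q)\,\mathrm{wt}(M)$,*

*(ii) $0\le M_w-S-S_w\le q^{-100}M_*$ entrywise.*

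**Proof:** By summing over the terms of an optimal representation, it suffices to treat $M=g(a,\xi)h(b,\lambda)$, where $g,h$ take values in $[0,1]$, and to obtain weights at most $1$ and $2/q$. Let $g_*(a)$ and $h_*(b)$ be the uniform averages of $g$ and $h$, so that $M_*(a,b)=g_*(a)h_*(b)$. Call $b$ *thin* if $h_*(b)\le q^{-39}$. Write $h=h'+h''$, where $h'$ is supported on the thin $b$ and $h''$ on the others.

The contribution of $h'$ to $M_w$ is

$$\sum_{\xi\in X}g(a,\xi)\Big(\sum_{\lambda\in Y}\tilde\mu_w(\xi,\lambda)h'(b,\lambda)\Big).$$

By (3), the bracket is at most $1/(q|X|)$. So this matrix has weight at most $1/q$, and we include it in $S_w$.

The contribution of $h''$ is $\mathbb E_\lambda[\bar g_a(\lambda,w)\,h''(b,\lambda)]$, where $g_a=g(a,\cdot)$. Let $Y_a$ be the exceptional set of Lemma 3 for $g_a$. For $\lambda\notin Y_a$ put

$$l(a,\lambda):=\min_{w\in W}\bar g_a(\lambda,w),\qquad l_w(a,\lambda):=\bar g_a(\lambda,w)-l(a,\lambda),$$

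and let both be zero for $\lambda\in Y_a$. Then $0\le l\le1$ and $0\le l_w\le1/q$. The matrix $S:=\mathbb E_\lambda[l(a,\lambda)h''(b,\lambda)]$ has weight at most $1$. The matrix $\mathbb E_\lambda[l_w(a,\lambda)h''(b,\lambda)]$ has weight at most $1/q$, and it forms the rest of $S_w$.

What remains of $M_w$ is the nonnegative contribution of $h''$ from $\lambda\in Y_a$. By (3) we have $\bar g_a(\lambda,w)\le q^{38}g_*(a)$. By the definition of thin we have $h''(b,\lambda)\le q^{39}h_*(b)$. The remainder is therefore at most $q^{-180+38+39}M_*(a,b)$. ■

Iterating gives, for our gadget, a decomposition of the type proved in [11, 15]. For a vector $w$ indexed by $J$ and $B\subseteq J$, we write $w_B$ for its restriction to $B$.

**Corollary 1** *Let $M$ be a nonnegative matrix with rows $\mathcal A\times X^J$ and columns $\mathcal B\times Y^J$. For $w\in W^J$, let $M_w$ be its average over independent pairs $(\xi_j,\lambda_j)\sim\tilde\mu_{w_j}$, $j\in J$. There are nonnegative $\mathcal A\times\mathcal B$ matrices $M_{B,w_B}$, depending only on $B\subseteq J$ and $w_B$, such that*

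$$\mathrm{wt}(M_{B,w_B})\le(2/q)^{|B|}\,\mathrm{wt}(M)\qquad\text{and}\qquad 0\le M_w-\sum_{B\subseteq J}M_{B,w_B}\le|J|\,q^{-100}\max M.$$

**Proof:** The case $J=\emptyset$ is trivial. Otherwise choose $j\in J$, regard its coordinates as part of $\mathcal A$ and $\mathcal B$, and apply induction to $J\setminus\{j\}$. This gives matrices $M'_{B,w_B}$ whose sum over $B$ is, for every $w$, entrywise at most $\max M$.

Apply Lemma 4 to each $M'_{B,w_B}$. Take its $S$ as $M_{B,w_B}$ and its $S_{w_j}$ as $M_{B\cup\{j\},\,w_{B\cup\{j\}}}$. The additional error is nonnegative and at most $q^{-100}\sum_B(M'_{B,w_B})_*\le q^{-100}\max M$. ■

## 4 A matrix of large nonnegative rank

Let $G=(V,E)$ be a 3-regular graph on $k$ vertices in which every set $S$ of at most $k/2$ vertices is left by at least $|S|/6$ edges. Such graphs exist for all large even $k$ [3]. Orient the edges arbitrarily. For $y\in\mathbb R^E$, let $(\partial y)_v$ be the inflow minus the outflow at $v$. Let $b\in\{0,1\}^V$ be the unit vector of one fixed vertex.

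For $\xi\in X^{V\cup E}$ and $\lambda\in Y^{V\cup E}$, define

$$a_v(\xi,\lambda):=b_v+2\,\lambda_v\cdot\xi_v+q^{-3}\Big(\sum_{e\text{ enters }v}\lambda_e\cdot\xi_e-\sum_{e\text{ leaves }v}\lambda_e\cdot\xi_e\Big).\tag{6}$$

As in Example 1, the edge terms cancel in the sum, so that

$$\sum_{v\in V}a_v(\xi,\lambda)=1+2\sum_{v\in V}\lambda_v\cdot\xi_v\tag{7}$$

is odd. Hence $\sum_v|a_v|\ge1$ and $\sum_va_v^2\ge1/k$. In particular, the two matrices

$$M^{(\omega)}(\xi,\lambda):=\sum_{v\in V}|a_v(\xi,\lambda)|^\omega-\frac1q,\qquad\omega\in\{1,2\},$$

are nonnegative. Since $|a_v|\le q^{38}$, their entries are at most $q^{77}$. This section is devoted to the following result.

**Theorem 1** *Let $k$ be even and sufficiently large, and let $q\ge2^{100k}$. Then $\mathrm{rk}_+(M^{(\omega)})>q^{k/100}$ for $\omega=1,2$.*

Fix $\omega$ and write $M=M^{(\omega)}$. Throughout the section we suppose that the theorem fails. By (5),

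$$\mathrm{wt}(M)\le q^{k/100+77}.\tag{8}$$

The plan is to average $M$ over distributions under which $(a_v)_{v\in V}$ is close to a prescribed vector $d$. For suitable random $d$, we show that the average is close to a sum of nonnegative terms, each of which sees at most a quarter of the coordinates of $d$. Such a sum can be extrapolated to $d=0$, where it is still nonnegative. The formula for the average, however, is negative at $d=0$.

**Notation 2**

(i) For $i=1,2$, the set $D_i$ consists of all $d\in\mathbb Z^V_+$ such that $\sum_vd_v$ is odd and at most $iq^2$.

(ii) For $d\in D_2$, $\nu_d$ is the uniform distribution on the pairs $(t,y)\in\mathbb Z^V\times\{1,\dots,2q^{11}\}^E$ with $b+2t+\partial y=d$.

(iii) $F(t,y)$ is the expected entry of $M$ when, independently, $(\xi_v,\lambda_v)\sim\mu_{t_v}$ for $v\in V$ and $(\xi_e,\lambda_e)\sim\tilde\mu_{q^3y_e}$ for $e\in E$.

The only condition on $y$ in (ii) is $\partial y\equiv d-b \pmod 2$, and $y$ determines $t$. As $G$ is connected and $\sum_v(d_v-b_v)$ is even, the admissible parity vectors form a coset of the cycle space. Hence the supports of the $\nu_d$ are nonempty and all have the same size. On these supports, $t_v$ and $q^3y_e$ belong to $W$. Moreover, if $d$ and $d+2z$ lie in $D_2$ with $z\in\mathbb Z^V$, then

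$$\nu_{d+2z}\text{ is the image of }\nu_d\text{ under }(t,y)\mapsto(t+z,y).\tag{9}$$

Let $(t,y)$ be in the support of $\nu_d$. In the experiment of (iii) we have $a_v=d_v+\epsilon_v$, where $\epsilon=q^{-3}\partial\big((\tau_e)_{e\in E}\big)$ and the $\tau_e$ are independent copies of $\tau$. In particular $|\epsilon_v|\le3p/q^2$. Thus

$$F(t,y)=\Phi(d):=\sum_{v\in V}\mathbb E|d_v+\epsilon_v|^\omega-\frac1q\ \le\ q^5.\tag{10}$$

We now apply Corollary 1 to $M$ with $J=E$, $\mathcal A=X^V$, $\mathcal B=Y^V$ and $w=q^3y$. Denote the resulting matrices by $H_{B,y_B}$. They do not depend on $t$, their entries are at most $q^{77}$, and their weights are at most $\mathrm{wt}(M)$. Let $F_B(t,y_B)$ be the expected entry of $H_{B,y_B}$ under independent pairs $(\xi_v,\lambda_v)\sim\mu_{t_v}$. Then $0\le F_B\le F$. Put

$$\Phi_B(d):=\mathbb E_{\nu_d}F_B(t,y_B).$$

Call $B\subseteq E$ *small* if $|B|\le k/48$. By (5) and (8), the sets that are not small contribute at most $2^{3k/2}(2/q)^{k/48}q^{k/100+77}\le q^{-30}$ in total. Corollary 1 therefore gives

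$$0\le\Phi(d)-\sum_{B\text{ small}}\Phi_B(d)\le q^{-20}\qquad\text{for all }d\in D_2.\tag{11}$$

Let $B$ be small. By expansion, the components of $(V,E\setminus B)$ with at most $k/2$ vertices have total size at most $12|B|\le k/4$. So there is one larger component $\Gamma_B$, and $K_B:=V\setminus\Gamma_B$ has at most $k/4$ elements. Inside $\Gamma_B$, the vector $d$ can be rearranged almost without effect.

**Lemma 5** *Let $B$ be small. Suppose that $d,d'\in D_2$ agree on $K_B$ and have the same sum. Let $\chi$ be a function of $(t,y_B)$ with values in $[0,q^5]$ on the supports of $\nu_d$ and $\nu_{d'}$. Then $|\mathbb E_{\nu_d}\chi-\mathbb E_{\nu_{d'}}\chi|\le q^{-3}$.*

**Proof:** Choose a spanning tree of $\Gamma_B$ that avoids $B$. It carries an integer flow $\psi$ with $\partial\psi=d'-d$ and $|\psi_e|\le2q^2$. The map $(t,y)\mapsto(t,y+\psi)$ is injective and preserves $(t,y_B)$. It sends a point in the support of $\nu_d$ to one in the support of $\nu_{d'}$, unless $y+\psi$ leaves the box $\{1,\dots,2q^{11}\}^E$.

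Given the parities, each $y_e$ is uniform on $q^{11}$ values. So the box is left with probability at most $2kq^{-9}$. Since both supports have the same size, the two expectations differ by at most $2kq^{-9}q^5\le q^{-3}$. ■

The next step removes the condition on the sums. This needs some smoothing, because a matrix of small weight can detect the sum modulo a small number. Let $\tau^B\in\mathbb Z^V_+$ have independent copies of $\tau$ on $\Gamma_B$ and zeros on $K_B$. For $d\in D_1$ we have $d+2\tau^B\in D_2$, and we define

$$\Psi_B(d):=\mathbb E\,\Phi_B(d+2\tau^B)\ \ge 0.$$

**Lemma 6** *Let $B$ be small. If $d,d'\in D_1$ agree on $K_B$, then $|\Psi_B(d)-\Psi_B(d')|\le2^{k+1}q^{-3}$.*

**Proof:** By (9), $\Psi_B(d)=\mathbb E_{\nu_d}\tilde F$, where $\tilde F(t,y_B):=\mathbb E\,F_B(t+\tau^B,y_B)$. By (9) and (10), $\tilde F\le q^5$ on the support of $\nu_d$ for every $d\in D_1$.

The number $\tilde F(t,y_B)$ is the expected entry of $H_{B,y_B}$ when the pairs in $\Gamma_B$ follow $\tilde\mu_{t_v}$ and the pairs in $K_B$ follow $\mu_{t_v}$. Apply Corollary 1 to each $H_{B,y_B}$ with $J=\Gamma_B$, and then average over the pairs in $K_B$. This gives nonnegative functions $\chi_{B'}(t,y_B)$, for $B'\subseteq\Gamma_B$, such that $\chi_{B'}$ does not depend on $t_v$ for $v\in\Gamma_B\setminus B'$. Moving the term $B'=\Gamma_B$ into the error, we get

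$$0\le\tilde F-\sum_{B'\subsetneq\Gamma_B}\chi_{B'}\le kq^{-23}+(2/q)^{k/2}\,\mathrm{wt}(M)\le q^{-20}.\tag{12}$$

The sums of $d$ and $d'$ are both odd. By symmetry we may assume that $\sum_v(d'_v-d_v)=2i$ for an integer $i\ge0$. Given $B'\subsetneq\Gamma_B$, pick $v\in\Gamma_B\setminus B'$, and let $d''\in D_1$ arise from $d$ by adding $2i$ to $d_v$. By (9), $\chi_{B'}$ has the same expectation under $\nu_d$ and $\nu_{d''}$. The vectors $d''$ and $d'$ agree on $K_B$ and have the same sum, and $0\le\chi_{B'}\le\tilde F$. So Lemma 5 gives

$$|\mathbb E_{\nu_d}\chi_{B'}-\mathbb E_{\nu_{d'}}\chi_{B'}|\le q^{-3}.$$

Summing over $B'$ and using (12) proves the lemma. ■

The smoothing in Lemma 6 depends on $B$. We now choose random vectors $d$ that supply it for all small $B$ at once. For $Z\subseteq V$ of odd cardinality, define $d^Z\in D_1$ by

$$d^Z_v:=1+2\sum_{u\in V}\tau_{v,u}\quad\text{for }v\in Z,\qquad d^Z_v:=0\quad\text{for }v\notin Z,$$

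where the $\tau_{v,u}$ are independent copies of $\tau$.

**Lemma 7** *For every small $B$ there is a nonnegative function $J_B$ on the subsets of $K_B$ such that, whenever $|Z|$ is odd and greater than $k/4$,*

$$\Big|\,\mathbb E\,\Phi(d^Z)-\sum_{B\text{ small}}J_B(Z\cap K_B)\Big|\le2^{3k}q^{-3}.$$

**Proof:** Fix a small $B$. For $d\in D_1$, let $\underline\Psi_B(d)\ge0$ be the minimum of $\Psi_B$ over the vectors of $D_1$ that agree with $d$ on $K_B$. The distribution of $d^Z$ on $K_B$ depends only on $Z\cap K_B$. We may therefore define $J_B(Z\cap K_B):=\mathbb E\,\underline\Psi_B(d^Z)$.

As $|Z|>k/4$, there is a vertex $v\in Z\cap\Gamma_B$. Use the variables $\tau_{v,u}$, $u\in\Gamma_B$, as the nonzero coordinates of $\tau^B$. Let $d^0\in D_1$ arise from $d^Z$ by subtracting $2\sum_{u\in\Gamma_B}\tau_{v,u}$ at $v$. Then $d^0$ is independent of $\tau^B$. The vectors $d^Z$ and $d^0+2\tau^B$ agree on $K_B$ and have the same sum. Lemma 5 with $\chi=F_B$ gives

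$$|\mathbb E\,\Phi_B(d^Z)-\mathbb E\,\Psi_B(d^0)|\le q^{-3}.$$

Since $d^0$ agrees with $d^Z$ on $K_B$, Lemma 6 shows that $\mathbb E\,\Psi_B(d^0)$ is within $2^{k+1}q^{-3}$ of $J_B(Z\cap K_B)$. Now sum over the at most $2^{3k/2}$ small sets and use (11). ■

The last step is the symmetrization argument of Minsky and Papert.

**Proof of Theorem 1:** Average the inequality of Lemma 7 over all sets $Z$ of a fixed odd cardinality $j>k/4$. Each vertex lies in $Z$ with probability $j/k$. By (10), the average of $\mathbb E\,\Phi(d^Z)$ is therefore an affine function $P_1(j)$, and

$$P_1(0)=\sum_{v\in V}\mathbb E|\epsilon_v|^\omega-\frac1q\le\frac{3pk}{q^2}-\frac1q\le-\frac1{2q}.$$

Let $(x)_i:=x(x-1)\cdots(x-i+1)$. For $S\subseteq K_B$,

$$\Pr[Z\cap K_B=S]=\frac{(j)_{|S|}\,(k-j)_{|K_B|-|S|}}{(k)_{|K_B|}}.$$

This is a polynomial in $j$ of degree at most $\delta:=\lfloor k/4\rfloor$. At $j=0$ it equals $1$ if $S=\emptyset$ and $0$ otherwise. Hence the average of $\sum_BJ_B(Z\cap K_B)$ is a polynomial $P_2(j)$ of degree at most $\delta$ with $P_2(0)\ge0$.

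By Lemma 7, $|P_2-P_1|\le2^{3k}q^{-3}$ at the $\delta+1$ odd integers $k-1,k-3,\dots,k-1-2\delta$, all of which exceed $k/4$. Lagrange interpolation at these points gives

$$\frac1{2q}\le P_2(0)-P_1(0)\le2^{3k}q^{-3}\sum_{i=0}^{\delta}\frac{k^\delta}{2^\delta\,i!\,(\delta-i)!}=2^{3k}q^{-3}\,\frac{k^\delta}{\delta!}\le2^{5k}q^{-3}.$$

This contradicts $q\ge2^{100k}$. ■

## 5 Lower bounds for $\mathrm{conv}(P_I)$ and for integer hulls

We can now prove our main results. In both theorems, $c>0$ is a sufficiently small and $C$ a sufficiently large absolute constant.

**Theorem 2** *For all $m\ge C$ and $n\ge C^m$ there is a nonempty set $P_I$ of the form (1), with numerators and denominators at most $n$ in absolute value, that has the following property. Suppose that a formulation of size at most $n^{cm}$ with at most $cm$ integer variables describes a set $R$ with $\mathrm{conv}(P_I)\subseteq R\subseteq P_{LP}$. Then there are a cut $\sum_{j\in N}\alpha_js_j\ge1$ of the form (2) and a point $(x,s)\in R$ with $\sum_{j\in N}\alpha_js_j<n^{-c}$. In particular, $R\ne\mathrm{conv}(P_I)$.*

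When $\alpha\cdot s$ is minimized, such a formulation thus yields less than a fraction $n^{-c}$ of the bound given by a single Gomory cut.

For the second theorem, recall that a split cut for a polytope $P\subseteq\mathbb R^m$ is an inequality that is valid for both $P\cap\{\pi\cdot x\le\pi_0\}$ and $P\cap\{\pi\cdot x\ge\pi_0+1\}$, for some integral $(\pi,\pi_0)$. The *split closure* consists of the points of $P$ that satisfy all split cuts [6].

**Theorem 3** *For all $m\ge C$ and $n\ge C^m$ there is a polytope $P\subseteq\mathbb R^m$, given by at most $n$ inequalities with integer coefficients of absolute value at most $n$, that has the following property. No set between $\mathrm{conv}(P\cap\mathbb Z^m)$ and the split closure of $P$ is described by a formulation of size at most $n^{cm}$ with at most $cm$ integer variables.*

Both instances have encoding length $L=O(mn\log n)$. Fixing a large $m$ and letting $n$ grow shows that no function $g$ gives formulations of size $g(m)L^{o(m)}$ for all instances.

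The two proofs use the same parameters. Let $k$ be the largest even integer with $10^7k\le m$, and let $q:=\lfloor n^{1/50000}\rfloor$. If $C$ is large enough, then $k$ and $q$ satisfy the assumptions of Theorem 1, and $n+1\le q^{k/200}$. If $c$ is small enough, then also

$$cm\le k/10^5,\qquad 4/q\le n^{-c},\qquad n^{cm}+1\le q^{k/200}.$$

**Observation 1** *If $\ell\le n^{cm}$, $h\le cm$, $\Delta\le q^{111}$ and $\varepsilon\ge1/q$, then the bound of Lemma 2 is at most $q^{k/200}q^{120h}\le\frac12q^{k/100}$.*

**Proof of Theorem 2:** We use one row with index $0$ and one block of $p+1$ rows for each element of $V\cup E$. This makes at most $1503k\le m$ rows. Let $f$ be $\frac12$ in row $0$ and zero elsewhere.

For every vertex $v$, and every choice of $\xi_v\in X$ and of $\xi_e\in X$ for the three edges $e$ at $v$, we create a ray. Its entries are

- $b_v/2$ in row $0$,
- $\xi_v$ in block $v$,
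- $\xi_e/(2q^3)$ in block $e$ if $e$ enters $v$, and $-\xi_e/(2q^3)$ if $e$ leaves $v$,

and zero elsewhere. There are $k|X|^4\le q^{50000}\le n$ rays. We add zero rows and copies of a ray to reach exactly $m$ rows and $n$ rays. All numerators and denominators are at most $q^{37}\le n$ in absolute value.

Each $\xi\in X^{V\cup E}$ selects one ray for every vertex. Let $s(\xi)$ be the incidence vector of these $k$ rays. Their sum with $f$ has $1$ in row $0$, $\xi_v$ in block $v$, and zeros in the edge blocks. So $s(\xi)$ defines a point of $P_I$.

Each $\lambda\in Y^{V\cup E}$ gives integer multipliers $(1,\lambda)$ whose product with $f$ is $\frac12$. Let $\alpha^\lambda\cdot s\ge1$ be the corresponding cut (2). By (6), the ray that $\xi$ selects at $v$ has coefficient $|a_v(\xi,\lambda)|\le q^{38}$ in this cut. Hence

$$M^{(1)}(\xi,\lambda)=\alpha^\lambda\cdot s(\xi)-1/q.\tag{13}$$

Suppose that $\alpha^\lambda\cdot s\ge4/q$ on $R$ for every $\lambda$. For a mixed integer point $\zeta$ of the formulation, let $s^\zeta\ge0$ be the $s$-part of $\varphi(\zeta)$. As $P_I\subseteq R$, each $s(\xi)$ is a finite convex combination $\sum_\zeta\theta_{\xi,\zeta}\,s^\zeta$. Let $\Xi$ consist of those points $\zeta$ in these combinations that satisfy $\sum_js^\zeta_j\le2k$. The entries of $s(\xi)$ sum to $k$, so $\theta_\xi:=\sum_{\zeta\in\Xi}\theta_{\xi,\zeta}\ge\frac12$. By (13),

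$$M^{(1)}(\xi,\lambda)=\sum_{\zeta\in\Xi}\theta_{\xi,\zeta}\Big(\alpha^\lambda\cdot s^\zeta-\frac2q\Big)+\frac{2\theta_\xi-1}{q}+\alpha^\lambda\cdot\sum_{\zeta\notin\Xi}\theta_{\xi,\zeta}\,s^\zeta.$$

Apply Lemma 2 to the functions $\alpha^\lambda\cdot s^\zeta-4/q$, with $\Delta=q^{39}$ and $\varepsilon=2/q$. By Observation 1, the first term has nonnegative rank at most $\frac12q^{k/100}$. The second and third terms have nonnegative rank at most $1$ and $n$. Thus $\mathrm{rk}_+(M^{(1)})\le q^{k/100}$, contrary to Theorem 1. So some point of $R$ has $\alpha^\lambda\cdot s<4/q\le n^{-c}$ for some $\lambda$. ■

**Proof of Theorem 3:** The variables are the coordinates of a vector $\xi\in(\mathbb R^{p+1})^{V\cup E}$, together with *product variables* $\eta$. For each vertex $v$, there is one product variable for every monomial of degree two in the $4(p+1)$ coordinates of $\xi$ that appear in $a_v$. This makes fewer than $10^7k$ variables. We reach dimension $m$ by adding variables restricted to $[0,1]$.

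For fixed $\lambda\in Y^{V\cup E}$, formula (6) defines an affine function $a_v(\xi,\lambda)$ of $\xi$. Expand its square and replace each monomial of degree two by the corresponding product variable. Call the resulting affine function $\hat a_v(\xi,\eta,\lambda)$. We define $P$ by the bounds $\|\xi\|_\infty\le q^{37}$ and $\|\eta\|_\infty\le q^{74}$ and by the inequalities

$$\hat a_v(\xi,\eta,\lambda)\ \ge\ \pm\frac2k\,a_v(\xi,\lambda)-\frac1{k^2}\qquad\text{for all }v\in V,\text{ all }\lambda\text{ and both signs}.\tag{14}$$

For given $v$, inequality (14) involves only four of the vectors in $\lambda$. So there are at most $2k|Y|^4+2m\le n$ distinct inequalities. After multiplying (14) by $k^2q^6$, all coefficients are integers of absolute value at most $q^{74}\le n$.

Fix $\lambda$ and consider the split disjunction

$$\sum_{v\in V}\lambda_v\cdot\xi_v\ge0\qquad\text{or}\qquad\sum_{v\in V}\lambda_v\cdot\xi_v\le-1.$$

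By (7), $\sum_va_v\ge1$ on the first side and $\sum_va_v\le-1$ on the second. Summing (14) over $v$ with the matching sign shows that

$$\sum_{v\in V}\hat a_v(\xi,\eta,\lambda)\ge\frac1k\tag{15}$$

is a split cut. The coefficients of $a_v$ are at most $2q^{18}$ in absolute value, so the left hand side of (15) is at most $q^{111}$ on $P$.

For $\xi\in X^{V\cup E}$, let $\eta(\xi)$ consist of the actual products. Then $\hat a_v=a_v^2$, and (14) reads $(a_v\mp1/k)^2\ge0$. So $(\xi,\eta(\xi))$, padded with zeros, is an integer point of $P$. At this point,

$$\sum_{v\in V}\hat a_v-1/q=M^{(2)}(\xi,\lambda).$$

Suppose that a formulation as in the theorem exists. Write each of these integer points as a convex combination of images of mixed integer points, and let $\Xi$ be the set of mixed integer points used. The image of every mixed integer point lies in $P$ and satisfies (15). Lemma 2 therefore applies to the functions $\sum_v\hat a_v-2/q$, composed with $\varphi$, with $\Delta=q^{111}$ and $\varepsilon=1/q$. The rows of $M^{(2)}$ are convex combinations of rows of the resulting matrix. By Observation 1, $\mathrm{rk}_+(M^{(2)})\le q^{k/100}$, contrary to Theorem 1. ■

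**The separation problem** In [1, 2, 17], cuts are found by optimizing over the polar

$$\{\alpha\in\mathbb R^n_+:\ \alpha\cdot s\ge1\text{ for all }(x,s)\in P_I\}.$$

For the set $P_I$ of Theorem 2, the polar has no small linear formulation either. Suppose that it has one of size $\ell$. Apply Lemma 2 with $h=0$ and $\varepsilon=1-1/q$ to preimages of the points $\alpha^\lambda$ and to the functions $\alpha\mapsto\alpha\cdot s(\xi)-1$. By (13), the resulting matrix is the transpose of $M^{(1)}$. Theorem 1 then gives $\ell+1>q^{k/100}$, and hence $\ell>n^{cm}$.
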